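# Two Dichotomies for Computing Optimal Strategies against Quantal Response with I.I.D. Noise in Security Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A quantal response (QR) attacker adds noise to the utility of each target and attacks the target that looks best. The standard algorithms for security games assume Gumbel noise, which gives the logit formula. This paper determines how the complexity of the defender's problem depends on that assumption. The noise is i.i.d. across targets, and its distribution function is fixed, Lipschitz and efficiently computable.

We prove two dichotomies, assuming P ≠ NP. The first concerns noise that has an extreme value limit, and assignment constraints that are closed under dropping targets and given by a best-response oracle. Here an additive polynomial-time approximation scheme (PTAS) exists *if and only if the limit is Gumbel*. Gaussian, logistic and Laplace noise therefore admit a PTAS. Uniform and Cauchy noise do not, even when each resource covers one target.

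The second concerns smooth noise with efficiently computable choice probabilities, in games with bounded payoffs, fixed rationality and no assignment constraints. Here accuracy ε can be reached in time polynomial in the input size and log(1/ε) *if and only if the noise is exactly Gumbel*. Every other such distribution makes the problem NP-hard with a single resource. For Gaussian noise with assignment constraints, we also rule out a fully polynomial scheme.

**Categories and Subject Descriptors:** F.2 [Analysis of Algorithms and Problem Complexity]

**General Terms:** Algorithms, Security, Theory

**Keywords:** Security Games, Quantal Response, Probit, Extreme Value Theory, Approximation

## 1. INTRODUCTION

Stackelberg security games are used to randomize scarce security resources against an attacker who observes the defender's strategy. For a perfectly rational attacker their complexity is understood. An optimal strategy can be found in polynomial time when each resource covers one target [9], and more generally whenever the defender's best response can be [18]. Human attackers make errors, however, and a theory for deployed systems has to include them.

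Quantal response [13] describes errors as random perturbations of utility. The model leaves the noise distribution open: Gumbel noise gives logit choice, Gaussian noise gives probit choice, and so on. Yang, Ordóñez and Tambe [20] treated the logit case. Their algorithm GOSAQ runs in polynomial time when there are no assignment constraints. For games with such constraints they gave PASAQ, which solves mixed-integer programs. This leaves a basic question. Can the defender optimize efficiently against noisy attackers in general, or is this a property of the logit formula?

Later work developed cutting planes for large strategy spaces [19], fractional programming for other ratio-type responses [2], approximations for nested logit [12], and hardness results for extensive-form games [14]. In the closely related pricing problem, logit demand and mixtures of a few logits have been treated under packing constraints [16]. These algorithms rely on closed-form choice probabilities. Gaussian and uniform payoff noise have been handled by numerical methods [8], and logit strategies have been tested against Gaussian attackers in simulation [17].

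The closest guarantee for general independent noise is the additive PTAS of Cai and Daskalakis [1] for unit-demand pricing, where no constraint couples the items. The known hardness results for that problem [3] and for Bayesian security games [11] encode the instance in the distribution of types, so they do not apply to a fixed noise distribution. Yellott [21] showed that Gumbel noise is the only i.i.d. noise that satisfies Luce's choice axiom. We know of no earlier computational characterization.

This paper makes four contributions, under the assumptions of Section 2. First, we give an algorithm, TRAQ, that is a PTAS for every noise distribution of Gumbel type, under any downward-closed assignment constraints with a best-response oracle. Without assignment constraints it works for all three extreme value types. Second, we prove that for the other two types a constant additive error is NP-hard to achieve, even under the simple constraints of [9]. Third, we prove that the guarantee of GOSAQ extends to no other smooth noise distribution unless P = NP. Fourth, we show that against a probit attacker the constrained problem has no fully polynomial scheme (FPTAS) unless P = NP. Table 1 summarizes the classification.

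**Table 1: Complexity of finding an ε-optimal strategy**

| Noise | No constraints, ε in binary | No constraints, ε fixed | Constraints, ε fixed and small |
|---|---|---|---|
| Gumbel (logit) | polynomial [20] | polynomial [20] | polynomial (Thm. 2) |
| Other Gumbel type | NP-hard if smooth (Thm. 4) | polynomial (Thm. 1) | polynomial (Thm. 2) |
| Fréchet or Weibull type | NP-hard if smooth (Thm. 4) | polynomial (Thm. 1) | NP-hard (Thm. 3) |

## 2. PROBLEM STATEMENT

There are $n$ targets. Target $i$ has defender payoffs $R_i^d>P_i^d$ and attacker payoffs $R_i^a>P_i^a$, and the attacker has rationality $\lambda>0$. All of these are rational inputs. Defender payoffs are normalized to $[0,1]$. Our reductions use another fixed interval, which changes errors only by a constant factor. Table 2 lists the notation.

**Table 2: Notation**

| Symbol | Meaning |
|---|---|
| $x_i$ | Probability that target $i$ is covered |
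| $u_i(x_i)=x_iR_i^d+(1-x_i)P_i^d$ | Defender utility if $i$ is attacked (increasing) |
| $v_i(x_i)=\lambda(x_iP_i^a+(1-x_i)R_i^a)$ | Scaled attacker utility of $i$ (decreasing) |
| $\Phi,\ \phi$ | Distribution function and density of the noise |
| $H=-\ln\Phi$ | Continuous, nonincreasing, with values in $[0,\infty]$ |
| $X,\ p^*$ | Feasible coverage vectors and optimal value |

### 2.1 Optimal Strategy against General Quantal Response

The attacker draws $\xi_1,\dots,\xi_n$ independently from $\Phi$ and attacks the target with the largest *perceived value* $v_i(x_i)+\xi_i$. Let $q_i(x)$ be the probability that this is target $i$. The defender maximizes
$$U(x)=\sum_i q_i(x)\,u_i(x_i).$$
A feasible $x$ is *ε-optimal* if $U(x)\ge p^*-\varepsilon$. A PTAS is a family of polynomial-time algorithms that find such a strategy, one for each $\varepsilon>0$.

The distribution $\Phi$ is fixed, and constants may depend on it. **Throughout, $\Phi$ is Lipschitz and can be evaluated to $b$ bits in time polynomial in $b$ and the size of the argument.** We call $\Phi$ *Gumbel* if $H(z)=Ce^{-\kappa z}$ with $C,\kappa>0$. This is the logit model.

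**Definition 1.** *$\Phi$ has a type if $\Phi(a_Nz+b_N)^N$ converges to a nondegenerate distribution function $e^{-H_\infty(z)}$ for some $a_N>0$ and $b_N$.*

We use three classical facts [4, Chapter 1].

- **(F1)** Up to an affine change of variable, $H_\infty(z)$ is $e^{-z}$ (*Gumbel type*), or $z^{-\alpha}$ on $z>0$ and $\infty$ elsewhere (*Fréchet type*), or $\max(-z,0)^\alpha$ (*Weibull type*). Here $\alpha>0$.
- **(F2)** If $\Phi$ has a type, then $1-\Phi(t)=O(t^{-c})$ for some $c>0$.
- **(F3)** If $\Phi$ is of Gumbel type, there is a function $a(t)>0$ such that $(1-\Phi(t+sa(t)))/(1-\Phi(t))\to e^{-s}$ for every $s$, as $t$ increases to the upper end of the support.

Gaussian, logistic, Laplace and exponential noise are of Gumbel type. Cauchy and Student noise are of Fréchet type. Uniform noise is of Weibull type.

The next condition is used only in Section 6.

**Definition 2.** *$\Phi$ is smooth if its first four derivatives are continuous, bounded and integrable, and if, given rational $v\in[-1,1]^n$, the attack probabilities can be computed to $b$ bits in time polynomial in $b$ and the size of $v$.*

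Gaussian and logistic noise are smooth. Their attack probabilities are one-dimensional integrals of exponentially decaying functions that are analytic in a strip, so standard quadrature applies.

### 2.2 Resource Assignment Constraints

Following [20], problem **P1** is to maximize $U$ over
$$X=\{x\in[0,1]^n:\textstyle\sum_i x_i\le M\},$$
where $M$ is the number of resources.

Problem **P2** is to maximize $U$ over $X=\mathrm{conv}(\mathcal A)$, where $\mathcal A\subseteq\{0,1\}^n$ is the set of feasible assignments. We make two standard assumptions.

- Any subset of a feasible assignment is feasible [10]. Hence $X$ is downward closed.
- $\mathcal A$ is given by a *best-response oracle*, which maximizes a linear function over it [18].

Linear programs involving $X$ can then be solved with polynomially many steps and oracle calls. The same holds for decomposing a point of $X$ into assignments [7].

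Our lower bounds for P2 use only *singleton schedules*: each resource has a list of targets and covers at most one of them. The oracle is then bipartite matching.

## 3. THRESHOLD METHOD

Without a formula for $q_i$ there is no fraction to search over. Instead we guess a constant number of quantiles of the largest perceived value, which makes the objective separable. In this section and the next, $\Phi$ has a type. Define
$$\Lambda_x(z)=\sum_i H(z-v_i(x_i)),\qquad \Gamma_x(z)=\sum_i u_i(x_i)H(z-v_i(x_i)).$$
Let $1/\varepsilon\ge10$ be an integer and $K=\varepsilon^{-2}$. For a standard exponential variable $S$, put $k(S)=\min(\lceil S/\varepsilon\rceil,K)$ and $c_k=\Pr[k(S)=k]$. Then $\sum_k c_k=1$ and $\sum_k c_kk\varepsilon\le1+\varepsilon$.

**Lemma 1.** *If $|\Lambda_x(z_k)-k\varepsilon|\le t\varepsilon$ for $k=1,\dots,K$, then*
$$\Big|U(x)-\sum_k c_k\Gamma_x(z_k)\Big|\le(t+2)\varepsilon.$$

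PROOF. The largest perceived value $Z$ has the continuous distribution function $e^{-\Lambda_x}$, so $S=\Lambda_x(Z)$ is standard exponential. Where $\Phi>0$ we have $d\Phi=\Phi\cdot(-dH)$. Fubini's theorem gives
$$q_i=\int\Pr[Z\le z]\,\big(-dH(z-v_i)\big)=\mathbb E\,H(Z-v_i).$$
Thus $U(x)=\mathbb E\,\Gamma_x(Z)$.

Since $H$ is monotone and $0\le u_i\le1$, we have $|\Gamma_x(z)-\Gamma_x(z')|\le|\Lambda_x(z)-\Lambda_x(z')|$. Therefore
$$|\Gamma_x(Z)-\Gamma_x(z_{k(S)})|\le|S-k(S)\varepsilon|+t\varepsilon.$$
Take expectations and use $\mathbb E|S-k(S)\varepsilon|\le\varepsilon+e^{-1/\varepsilon}\le2\varepsilon$. □

We next discretize, with grids whose size does not depend on $\lambda$. The function $\hat H=\min(H,3/\varepsilon)$ is Lipschitz. Choose positive integers $1/\tau$ and $Q$ such that:

- $\hat H$ varies by at most $\varepsilon/n$ on intervals of length $\tau$;
- $H(-Q)\ge3/\varepsilon$ and $H(Q)\le\varepsilon/(2n)$.

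By (F2), both integers can be taken polynomial in $n$ for fixed $\varepsilon$.

An *anchor* is a number $w=v_i(j\varepsilon)$, for a target $i$ and an integer $0\le j\le1/\varepsilon$. Its grid is $G_w=(w+\tau\mathbb Z)\cap[w-2Q,w+4Q]$. *Thresholds* are grid points $z_1\ge\dots\ge z_K$ in $[w-Q,w+3Q]$. A *level* of target $i$ is a number $y\in[0,1]$ with $y\in\varepsilon\mathbb Z$ or $v_i(y)\in G_w$. Put
$$h_{ik}(y)=\hat H(z_k-v_i(y)),\qquad o_i(y)=u_i(y)\sum_k c_kh_{ik}(y).$$
We call $\sum_i o_i(x_i)$ the *score* of $x$. We say that $x$ has *tolerance* $t$ if $|\sum_i h_{ik}(x_i)-k\varepsilon|\le t\varepsilon$ for all $k$. For $t\le 1/\varepsilon$ the cap in $\hat H$ is then inactive, and by Lemma 1 the score is within $(t+2)\varepsilon$ of $U(x)$.

Let $\lfloor y\rfloor$ be the largest level of target $i$ that is at most $y$. Then
$$0\le h_{ik}(\lfloor y\rfloor)-h_{ik}(y)\le\frac\varepsilon n,\qquad o_i(\lfloor y\rfloor)\ge o_i(y)-\varepsilon\sum_k c_kh_{ik}(y).\tag{1}$$
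There are three cases for the first claim. If $v_i(y)\le w-2Q$, this remains true after rounding, and both values are at most $H(Q)$. If $v_i(y)\ge w+4Q$, both equal the cap. Otherwise rounding raises $v_i$ by at most $\tau$. The second claim holds because $u_i$ falls by at most $\varepsilon$.

**Lemma 2.** *For some anchor and thresholds, there is a vector of levels $x^\circ\in X$ with tolerance 1 and score at least $p^*-7\varepsilon$.*

PROOF. Take an optimal strategy. Let $i^*$ have the largest value $v_{\max}$ among the $v_i$, and let $R=\{i:v_i\ge v_{\max}-2Q\}$. Reduce coverage on $R$ so that all $v_i$ with $i\in R$ rise at the same rate. Stop as soon as one of these coverages is a multiple of $\varepsilon$, and let $w$ be the value $v_i$ of that target. The resulting $x$ is feasible, and now $w\le v_{\max}\le w+2Q$.

With probability at least $1-\varepsilon$, we have $\xi_{i^*}>-Q$ and all $\xi_i\le Q$. On this event the attacked target lies in $R$ and is the same before and after the change. Each $u_i$ has fallen by at most $\varepsilon$, so $U(x)\ge p^*-2\varepsilon$.

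We have $\Lambda_x(w-Q)\ge3/\varepsilon$ and $\Lambda_x(w+3Q)\le\varepsilon/2$. Solve $\Lambda_x(z)=k\varepsilon$ and round the solution up to a grid point $z_k$. Then $\Lambda_x(z_k)\in[k\varepsilon-\varepsilon,k\varepsilon]$, so $x$ has score at least $p^*-5\varepsilon$. Finally put $x_i^\circ=\lfloor x_i\rfloor$. By (1), each sum $\sum_i h_{ik}$ rises by at most $\varepsilon$, and the score falls by at most $2\varepsilon$. □

Fix a constant $0<\eta\le\varepsilon/(K+1)$. A *guess* consists of an anchor, thresholds, a set of at most $2/(\varepsilon\eta)$ *large* targets, and a level for each large target. A large target is *allowed* only its guessed level. Any other target is allowed the levels with $h_{iK}(y)\le\eta$. On these levels, all of $h_{i1},\dots,h_{iK}$ and $o_i$ lie in $[0,\eta]$. There are polynomially many guesses.

For each guess we solve a linear program whose variables are the distributions of random allowed levels $Y_i$:
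$$\texttt{LP1:}\quad\max\ \sum_i\mathbb E\,o_i(Y_i)\quad\text{s.t.}\quad\Big|\sum_i\mathbb E\,h_{ik}(Y_i)-k\varepsilon\Big|\le\varepsilon\ \ \forall k,\qquad(\mathbb EY_i)_i\in X.$$
In Lemma 2, at most $2/(\varepsilon\eta)$ targets have $h_{iK}(x_i^\circ)>\eta$. Hence LP1 has value at least $p^*-7\varepsilon$ for some guess.

## 4. TRAQ: THRESHOLDS + ROUNDING

Algorithm 1 is the Threshold Relaxation Against Quantal response (TRAQ). Guessing the large items and rounding a vertex is a standard device from knapsack problems [5]. The new step is Line 3, which is explained in Section 4.2.

**Algorithm 1: TRAQ**
```
1  for each guess for which LP1 is feasible do
2      find an optimal vertex (Y_i) of LP1;
3      if the problem is P2, replace it by an optimal vertex of LP2;
4      set each x_i to the lowest level in the support of Y_i;
5      record x and its score under this guess;
6  return the recorded x with the highest score;
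```

We analyze TRAQ with exact values of $h_{ik}$. To run it, replace them by rationals within $\varepsilon\eta/n$, chosen nonincreasing in the level. This moves each sum by at most $\varepsilon$. The same proofs then apply with $\eta$ halved and the tolerances increased by absolute constants.

### 4.1 TRAQ with No Assignment Constraint

**Theorem 1.** *If $\Phi$ has a type, then TRAQ is a PTAS for P1.*

PROOF. Besides nonnegativity, LP1 has $n$ normalization equations, $K$ two-sided constraints and one budget constraint. A vertex therefore has at most $n+K+1$ positive variables, so at most $K+1$ of the $Y_i$ are random. None of these targets is large.

Line 4 preserves the budget constraint. It changes the objective and each threshold sum by at most $(K+1)\eta\le\varepsilon$. Every recorded vector is thus feasible with tolerance 2, and one has score at least $p^*-8\varepsilon$. By Lemma 1 the output is $12\varepsilon$-optimal. □

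### 4.2 TRAQ with Assignment Constraints

In P2, the set $X$ can have exponentially many facets, and every $Y_i$ may be random. Only the vector of means is known to be feasible. We show that for noise of Gumbel type, each $Y_i$ can be replaced by an almost equivalent variable that *never exceeds* $\mathbb EY_i$. Every realization is then feasible.

Fix $0<\theta\le1/100$. In the upper tail $H\sim1-\Phi$, and by monotonicity the convergence in (F3) is uniform for $s\ge0$. So there is $\eta_0>0$ such that
$$\left|\frac{H(t+sa(t))}{H(t)}-e^{-s}\right|\le\theta^2\qquad\text{whenever } s\ge0,\ \ 0<H(t)\le\eta_0.\tag{2}$$

**Lemma 3.** *If $t<t_0$, $H(t_0)>0$ and $H(t)\le\eta_0/2$, then $t_0-t\le4a(t_0)H(t)/H(t_0)$.*

PROOF. Let $J\ge1$ be least with $2^JH(t_0)>H(t)$. For $-1\le j\le J$, choose $t_j$ with $H(t_j)=2^jH(t_0)\le\eta_0$. Put $g_j=t_{j-1}-t_j$.

Applying (2) at $t_j$ gives $g_j\le0.7a(t_j)$ for $j\ge0$, and $g_j+g_{j-1}\ge1.38a(t_j)$ for $j\ge1$. Hence $g_0\le a(t_0)$ and $g_j\le2g_{j-1}$. Therefore
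$$t_0-t\le g_1+\dots+g_J\le2^{J+1}a(t_0),$$
and $2^J\le2H(t)/H(t_0)$. □

**Lemma 4.** *Let $\Phi$ be of Gumbel type. For every $\delta>0$ there is $\eta>0$ with the following property. Let $T$ be a finitely supported random variable with $H(T)\le\eta$ always, and put $\mu=\mathbb EH(T)$. Let $u$ be affine and nondecreasing, with values in $[0,1]$ on $[\min T,\max T]$. Then there is a finitely supported $T'$ such that $\min T\le T'\le\mathbb ET$ always, and for every $y\ge0$:*

*(a) $|\mathbb EH(T'+y)-\mathbb EH(T+y)|\le\delta\mu$;*

*(b) $\mathbb E[u(T')H(T'+y)]\ge\mathbb E[u(T)H(T+y)]-\delta\mu$.*

PROOF. Take $\eta=\theta\eta_0$, with $\theta$ chosen at the end. If $\mu=0$, let $T'=\min T$. Otherwise choose $t_0$ with $H(t_0)=\mu/\theta\le\eta_0$, and rescale:
$$W=\frac{T-t_0}{a(t_0)},\qquad h(s)=\frac{H(t_0+sa(t_0))}{H(t_0)}.$$
We regard $u$ as a function of $W$. We have $\mathbb Eh(W)=\theta$ and $h(s)\ge1$ for $s<0$. Together with Lemma 3, this gives
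$$p:=\Pr[W<0]\le\theta,\qquad\mathbb E[W;W<0]\ge-4\theta.\tag{3}$$

We keep the part $W<0$ and merge the rest into one point. By (2),
$$\mu':=\mathbb E[e^{-W}\mid W\ge0]\le\frac{\theta}{1-\theta}+\theta^2\le2\theta.$$
Put $s_1=-\ln\mu'>3$. Jensen's inequality for the convex functions $-\ln y$ and $y\ln y$, applied to $y=e^{-W}$, gives
$$s_1\le\mathbb E[W\mid W\ge0],\qquad\mathbb E[u(W)e^{-W}\mid W\ge0]\le\mu'u(s_1).\tag{4}$$

If $p=0$, let $s^*=s_1$. Otherwise let $s_2=\min(s_1,2\ln(1/\theta))$ and $s^*=(1-\theta)s_2-4\theta>0$. Define $W'=W$ when $W<0$, and $W'=s^*$ otherwise. By (3) and (4), $\min W\le W'\le\mathbb EW$.

We claim that
$$0\le e^{-s^*}-\mu'=O(\theta^2\ln(1/\theta)),\qquad\mu'\big(u(s_1)-u(s^*)\big)=O(\theta^2).\tag{5}$$
This is trivial if $p=0$, so suppose $p>0$. The first bound follows from $e^{-s_2}=\max(\mu',\theta^2)\le2\theta$ and $0\le s_2-s^*=O(\theta\ln(1/\theta))$. For the second bound, if $s_2<s_1$ then $\mu'\le\theta^2$. If $s_2=s_1$, note that $[0,s_1]\subseteq[\min W,\max W]$, so $u$ has slope at most $1/s_1$. Then $u(s_1)-u(s^*)\le3\theta$. This proves (5).

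Let $s\ge0$. On the event $W\ge0$, (2) lets us replace $h(W+s)$ by $e^{-s}e^{-W}$ and $h(W'+s)$ by $e^{-s}e^{-s^*}$, each with error at most $\theta^2$. Off this event $W'=W$. By (4) and (5), the rescaled forms of (a) and (b) hold with error $O(\theta^2\ln(1/\theta))$. Multiplying by $H(t_0)=\mu/\theta$ gives error $O(\theta\ln(1/\theta))\mu$, which is at most $\delta\mu$ for small $\theta$. □

The two convex functions in (4) are the ones behind the substitution in GOSAQ [20]. There they apply globally. Here they apply near a point $t_0$ chosen separately for each target, and Lemma 3 controls what lies below that point.

Let $\bar x_i=\mathbb EY_i$ be the means found in Line 2. The second program ranges over random allowed levels $Y_i'$:
$$\texttt{LP2:}\quad\max\ \sum_i\mathbb E\,o_i(Y'_i)\quad\text{s.t.}\quad\Big|\sum_i\mathbb E\,h_{ik}(Y'_i)-k\varepsilon\Big|\le3\varepsilon\ \ \forall k,\qquad Y_i'\le\bar x_i\text{ always}.$$
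The last condition only deletes variables, so the facets of $X$ no longer appear.

**Theorem 2.** *If $\Phi$ is of Gumbel type, then TRAQ is a PTAS for P2, for all downward-closed assignment constraints given by a best-response oracle.*

PROOF. Take $\eta$ small enough for Lemma 4 with $\delta=\varepsilon^2/2$. For each target that is not large, apply the lemma to $T_i=z_K-v_i(Y_i)$, with $y=z_k-z_K$ and with $u_i$ written as a function of $T_i$.

Since $T_i$ is an increasing affine function of $Y_i$, we obtain a random coverage in $[\min Y_i,\bar x_i]$. We have $\sum_i\mathbb EH(T_i)\le2/\varepsilon$. So each threshold sum moves by at most $\varepsilon$, and the objective falls by at most $\varepsilon$.

Round these coverages down to levels. They remain at least $\min Y_i$, so they are allowed. By (1), each threshold sum moves by at most another $\varepsilon$, and the objective falls by at most another $2\varepsilon$. Thus LP2 is feasible, with value at least that of LP1 minus $3\varepsilon$.

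At a vertex of LP2, at most $K$ targets are random. Line 4 therefore changes each sum by at most $K\eta\le\varepsilon$. It gives $x\le\bar x$, so $x\in X$. Every recorded vector has tolerance 4, and one has score at least $p^*-11\varepsilon$. By Lemma 1 the output is $17\varepsilon$-optimal. □

## 5. HARDNESS FOR THE FRÉCHET AND WEIBULL TYPES

We reduce from three-dimensional matching with $3m$ elements, each in at most three triples. Petrank [15] proved that for some $\varepsilon_1>0$ it is NP-hard to distinguish instances with $m$ disjoint triples from instances with at most $(1-\varepsilon_1)m$.

Create a target for each element and each triple. Add dummy triple targets, which no resource can cover, until there are $3m$ triple targets. These are the $n=6m$ *working targets*. Each element $j$ has a resource, which can cover target $j$ or one triple containing $j$. Define
$$\Delta(x)=\Big(3m-\sum_i x_i\Big)+\sum_{\text{triples }T}x_T(1-x_T)+\sum_{\text{elements }j}\big(x_j-\tfrac23\big)^2.$$
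All three terms are nonnegative on $X$.

**Lemma 5.** *If there is a perfect matching, then some $x\in X$ has $\Delta(x)=0$. From any $x\in X$ one can efficiently find $m-O(\Delta+\sqrt{m\Delta})$ disjoint triples, where $\Delta=\Delta(x)$.*

PROOF. For each matched triple, let a uniformly random one of its three resources cover it, while the other two cover their element targets. This gives $\Delta=0$.

Conversely, $\sum_Tx_T\ge m-\Delta-\sqrt{3m\Delta}$ by Cauchy–Schwarz. Triples with $x_T<0.9$ contribute at most $10\Delta$ to this sum. Discard them. At most $3600\Delta$ elements have $x_j<0.65$. Discard the triples containing these elements too.

Each resource of a remaining triple is assigned to triples with probability at most $0.35$. Each remaining triple therefore needs probability at least $0.9-0.7=0.2$ from each of its three resources. No resource can give this to two triples, so the remaining triples are disjoint. □

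We now use the noise to make the defender minimize $\Delta$. Let $\Phi$ be of Fréchet or Weibull type. By (F2) and the Lipschitz assumption, bisection finds in polynomial time a rational $y_N$ with $|1-\Phi(y_N)-1/N|\le N^{-2}$.

In Definition 1, the ratio $(y_{2N}-y_N)/a_N$ tends to $H_\infty^{-1}(1/2)-H_\infty^{-1}(1)>0$. So we may take $a_N=y_{2N}-y_N$, which multiplies the function $H_\infty$ in (F1) by a positive constant.

Let $Z_0,Z_1$ be independent with distribution function $e^{-H_\infty}$. Put
$$Z=\max(Z_0,Z_1-1),\qquad D=\mathbf 1[Z_1-1>Z_0],$$
$$A(t)=\mathbb E\,H_\infty(Z+t),\qquad B(t)=\mathbb E[D\,H_\infty(Z+t)].$$
For a Gumbel limit, $B$ would be a multiple of $A$. The next lemma says that this fails for the other types.

**Lemma 6.** *There is $t_0>0$ near which $A$ and $B$ are twice continuously differentiable, $A>0$, $A'<0$, and $A'B''-A''B'\ne0$.*

PROOF. Let $r=-H_\infty'$, and let
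$$\omega(z)=\Pr[D=1\mid Z=z]=\frac{r(z+1)}{r(z)+r(z+1)}.$$
Then $-A'(t)=\mathbb E\,r(Z+t)>0$. The ratio $B'(t)/A'(t)$ is the mean of $\omega(Z)$ under the law of $Z$ reweighted by $r(Z+t)$. It suffices to find an interval on which $A$ and $B$ are twice continuously differentiable and this mean is not constant.

*Fréchet type.* Here $Z>0$, so we can differentiate under the expectation for $t>0$. The derivative of the mean is the reweighted covariance of $\omega(Z)$ and $-(\alpha+1)/(Z+t)$. Both increase strictly with $Z$, so the covariance is positive.

*Weibull type, $\alpha\ne1$.* Take $t>1$, and let $p$ be the density of $Z$. Up to a constant, $A(t)=\int_0^\infty s^\alpha p(-t-s)\,ds$. The same holds for $B$ with $\omega p$ in place of $p$. On $(-\infty,-1)$ both densities are infinitely differentiable, with derivatives that decay rapidly at $-\infty$. This gives the differentiability. On the same interval, $\omega-1/2$ has a constant nonzero sign and tends to zero at $-\infty$. So $B'/A'$ never equals $1/2$, but tends to $1/2$ as $t\to\infty$.

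*Weibull type, $\alpha=1$.* Write $H_\infty(z)=C\max(-z,0)$ and take $0<t<1$. Since $D=1$ forces $Z\le-1$, the derivative $B'=-C\Pr[D=1]$ is a nonzero constant. On the other hand, $A'=-Ce^{-Ct}$. □

**Lemma 7.** *There are a sign $\sigma$, constants $\pi,c>0$, and two pairs $(t(\cdot),d(\cdot))$ of strictly increasing affine functions on $[0,1]$ with the following properties. The values of $t(\cdot)$ lie in any prescribed neighborhood of $t_0$. The function $f(x)=d(x)A(t(x))-\sigma B(t(x))$ satisfies*

- *for the first pair, $f(x)\le f(0)+\pi x-cx(1-x)$, with equality at $0$ and $1$;*
- *for the second pair, $f(x)\le f(\frac23)+\pi(x-\frac23)-c(x-\frac23)^2$.*

PROOF. Let $d_0=\sigma B'(t_0)/A'(t_0)$, and let
$$g_\gamma(t)=(d_0+\gamma(t-t_0))A(t)-\sigma B(t).$$
At $t_0$ we have
$$g_\gamma'=\gamma A,\qquad g_\gamma''=\sigma\,\frac{A''B'-A'B''}{A'}+2\gamma A'.$$
Choose $\sigma$ so that the first term of $g''_\gamma$ is positive. Near $t_0$, the function $g_\gamma$ is then increasing and strongly convex for a small $\gamma_1>0$. It is increasing and strongly concave for a large $\gamma_2$.

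In both pairs let $d(x)=d_0+\gamma(t(x)-t_0)$. For the first, use $\gamma_1$ and $t(x)=t_0+\beta x$, and put $\pi=f(1)-f(0)>0$. For the second, use $\gamma_2$ and $t(x)=t_0+\pi(x-\frac23)/g'_{\gamma_2}(t_0)$, so that $f'(\frac23)=\pi$. Both ranges shrink to $t_0$ as $\beta\to0$. For small $\beta$, strong convexity and strong concavity give the two inequalities. □

Let $1/\rho$ be a large constant integer, and let $N=n/\rho$. Add two groups of $N$ *background* targets, which no resource can cover. The first group has $v=0$ and $u=0$. The second has $v=-a_N$ and $u=\sigma$.

Give each working target $v_i(x_i)=-a_Nt(x_i)$ and $u_i(x_i)=d(x_i)$. Use the first pair of Lemma 7 for triples and the second for elements, with their coefficients rounded to rationals within $\rho$. Write $f_i$ for the corresponding unrounded function $f$.

**Lemma 8.** *Uniformly in $x\in X$,*
$$U(x)=\sigma\,\mathbb ED+\frac1N\sum_if_i(x_i)+O(\rho^2)+o(1).$$
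*The constant in $O(\rho^2)$ does not depend on $\rho$, and $o(1)$ refers to $n\to\infty$ with $\rho$ fixed.*

PROOF. Write $t_i,d_i$ for the rounded values at $x_i$. We may assume $t_i\ge t_0/2$. Rescale perceived values by $z\mapsto(z-b_N)/a_N$. Let $Z^N$ be the best background value, and let $D^N$ indicate that it comes from the second group. Then $(Z^N,D^N)$ converges in distribution to $(Z,D)$.

Condition on the background, with $Z^N=z$. Let $E_i$ indicate that working target $i$ beats $z$. These indicators are independent, with means $p_i=1-\Phi(a_N(z+t_i)+b_N)$. The defender's payoff equals
$$\sigma D^N+\sum_iE_i(d_i-\sigma D^N)$$
unless $L=\sum_iE_i\ge2$. In that case it differs by $O(L(L-1))$. The expected difference is therefore $O((\sum_ip_i)^2)$.

Let $\bar H(z)=H_\infty(z+t_0/2)$. For both types, $\mathbb E\bar H(Z)^2<\infty$. Choose a compact interval $J$, inside $(0,\infty)$ for the Fréchet type, with $\mathbb E[1+\bar H(Z);Z\notin J]\le\rho^2$. Values outside $J$ contribute $O(\rho^2)+o(1)$ to each side of the claim.

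Monotone functions with a continuous limit converge uniformly on compact sets. Hence $Np_i-H_\infty(z+t_i)\to0$ uniformly on $J$, and the conditional expected payoff there is
$$\sigma D^N+\frac1N\sum_i(d_i-\sigma D^N)H_\infty(z+t_i)+O(\rho^2\bar H(z)^2)+o(1).$$
The main terms form a bounded, equicontinuous family of functions on $J\times\{0,1\}$. So we may replace $(Z^N,D^N)$ by $(Z,D)$ in their expectations, with uniform error $o(1)$. This gives the claim with $d_iA(t_i)-\sigma B(t_i)$ in place of $f_i(x_i)$. These two quantities differ by $O(\rho)$, and $n/N=\rho$. □

**Theorem 3.** *If $\Phi$ is of Fréchet or Weibull type, there is $\varepsilon_0>0$ such that finding an $\varepsilon_0$-optimal strategy for P2 is NP-hard, even with singleton schedules.*

PROOF. Summing the inequalities of Lemma 7 gives
$$\sum_if_i(x_i)\le F^*-\min(\pi,c)\,\Delta(x),$$
where $F^*$ does not depend on $x$ and equality holds when $\Delta(x)=0$.

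Suppose there is a perfect matching. By Lemmas 5 and 8, for large $m$ every $\rho^2$-optimal strategy has $\Delta(x)=O(\rho^2N)=O(\rho m)$. Lemma 5 then finds $(1-O(\sqrt\rho))m$ disjoint triples. For a small enough constant $\rho$ this exceeds $(1-\varepsilon_1)m$, which decides the gap problem. □

Theorems 2 and 3 give the first dichotomy. If P ≠ NP and $\Phi$ has a type, then P2 has a PTAS exactly when the type is Gumbel.

## 6. HARDNESS FOR EVERY SMOOTH NON-GUMBEL NOISE

In this section $\Phi$ is smooth and not Gumbel. It need not have a type. We show that three extra targets suffice to turn the defender's objective into a sum of cubic polynomials.

On the interval $\{\Phi>0\}=(z_0,\infty)$, let $r=\phi/\Phi$. For $c=(c_0,c_1,c_2)$ in the cone $\mathcal C=\{c:c_0\ge0\ge c_2\}$, define
$$g_c=c_0r+c_1r'+c_2r'',\qquad\nu_n=\min_{c\in\mathcal C,\ \|c\|=1}\int_{z_0}^\infty\Phi^{n+3}g_c^2.$$

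**Lemma 9.** *For $n\ge4$, $\nu_n\ge2^{-O(n)}$. For Gaussian noise, $\nu_n\ge n^{-O(1)}$.*

PROOF. Suppose $g_c\equiv0$ for some nonzero $c\in\mathcal C$. The function $r$ is nonnegative, not identically zero, and integrable near $+\infty$.

If $c_2=0$, then $r$ is an exponential. If $c_2<0$, the characteristic roots have product $c_0/c_2\le0$, so they are real and at most one is negative. In both cases integrability forces $r=Ce^{-\kappa z}$ with $C,\kappa>0$. Then $H=(C/\kappa)e^{-\kappa z}$ on $(z_0,\infty)$, and continuity of $\Phi$ forces $z_0=-\infty$. So $\Phi$ is Gumbel, a contradiction.

By compactness of the set of unit vectors in $\mathcal C$, there is one compact interval $J\subset(z_0,\infty)$ on which $\int_Jg_c^2$ is bounded below by a positive constant. So is $\Phi$ on $J$. This gives the first bound.

For standard Gaussian noise, take $J=[y,y+1]$ with $y=\sqrt{2\ln n}$. For large $n$, we have $\Phi^{n+3}=\Omega(1)$ and $n^{-2}\le r\le1/n$ on $J$. From $r'=-zr-r^2$ we get
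$$g_c/r=c_0-c_1z+c_2(z^2-1)+O(y/n).$$
Translating $J$ to $[0,1]$ changes the norm of a quadratic's coefficient vector by a factor $O(y^2)$. So this quadratic has $L^2(J)$ norm $\Omega(y^{-2})$, and $\nu_n=\Omega(n^{-4}y^{-4})$. □

Fix a rational $0<\nu\le\min(\nu_n,1)$. Take $n\ge4$ working targets with $v_i=-t_i$, and three *reference* targets $j=0,1,2$ with $v=-j\tau$. Reference target $j$ is attacked with probability
$$Q_j(t)=\int k_j(z)\prod_i\Phi(z+t_i)\,dz,\qquad k_j(z)=\phi(z+j\tau)\prod_{j'\ne j}\Phi(z+j'\tau).$$
Let $I(g)\in\mathbb R^3$ have coordinates $\int_{z_0}^\infty k_j\Phi^ng$, and let $p_\ell=\sum_it_i^\ell$.

For $z>z_0$, the cubic Taylor polynomial of $\prod_i\Phi(z+t_i)$ at $t=0$ is
$$\Phi^n\Big[1+rp_1+\tfrac12r'p_2+\tfrac16r''p_3+p_1\big(\tfrac12r^2p_1+\tfrac16r^3p_1^2+\tfrac12rr'p_2\big)\Big].$$
For $z\le z_0$ it is zero. Each coefficient is $\Phi^{n-3}$ times a fixed polynomial in $\Phi,\phi,\phi',\phi''$, so it is bounded independently of $n$. The same bound holds for all fourth partial derivatives of the product. Since $\int k_j\le1$, for $|t_i|\le\delta\le1/n$ we get
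$$Q(t)=Q(0)+I(r)p_1+\tfrac12I(r')p_2+\tfrac16I(r'')p_3+O(n\delta|p_1|+n^4\delta^4).\tag{6}$$

The next lemma chooses utilities for the reference targets that cancel the $p_2$ term.

**Lemma 10.** *Let $\tau$ be a sufficiently small constant times $\nu$, and then let $\sigma$ be a sufficiently small constant times $\nu^3$. There is a unit vector $d\in\mathbb R^3$ with*
$$d\cdot I(r)\ge\sigma,\qquad d\cdot I(r')=0,\qquad d\cdot I(r'')\le-\sigma.$$

PROOF. For a unit vector $c\in\mathcal C$, let
$$\psi=c_0\tau^2k_0+c_1\tau(k_1-k_0)+c_2(k_2-2k_1+k_0).$$
For $z>z_0$ we have $k_j=r(z+j\tau)\prod_{j'=0}^2\Phi(z+j'\tau)$. Hence $\psi=\tau^2\Phi^3g_c+o(\tau^2)$ as $\tau\to0$. The third derivative of $\psi$ in $\tau$ is uniformly bounded for $\tau\le1$, so the error is $O(\tau^3)$, uniformly in $z$ and $c$.

By smoothness, $\int\Phi^n|g_c|=O(1)$. Therefore
$$\int\psi\,\Phi^ng_c\ge\tau^2\nu-O(\tau^3)\ge\tau^2\nu/2.$$
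The left side is a combination of the coordinates of $I(g_c)$ with bounded coefficients. Thus $\|I(g_c)\|=\Omega(\nu^3)\|c\|$ on $\mathcal C$.

It follows that the closed convex set
$$\{sI(r)+aI(r')-(1-s)I(r''):\ s\in[0,1],\ a\in\mathbb R\}$$
is at distance at least $\sigma$ from the origin. Let $d$ be the unit vector toward its nearest point. The inner product with $d$ is at least $\sigma$ on the whole set. Since $a$ is unrestricted, $d\cdot I(r')=0$. Taking $s=1$ and $s=0$ gives the two inequalities. □

**Lemma 11.** *Let $e_i\in[0,1]$, $b_i\in(0,2]$ and $\omega\in(0,1)$ be rational. Put*
$$f_i(y)=b_iy-(y-e_i)^3,\qquad E(x)=\sum_i(e_i-x_i)+\sum_i\Big(\max_{[0,1]}f_i-f_i(x_i)\Big),$$
*with sums over the working targets. In time polynomial in the size of these data and of $\nu$, one can construct bounded payoffs for the $n+3$ targets, with $\lambda=1$, and a rational $\varepsilon\ge(\nu\omega/n)^{O(1)}$, with the following property. If $\sum_ix_i\le\sum_ie_i$ throughout $X$ and $E$ vanishes somewhere on $X$, then every ε-optimal $x$ has $E(x)\le3\omega$.*

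PROOF. Let $\delta$ be a sufficiently small constant times $\sigma\omega/n^4$.

By (6), evaluating $Q$ at $0$, $(h,0,\dots)$, $(h,-h,0,\dots)$ and $(h,h,-2h,0,\dots)$ for small $h$ gives $I(r)$, $I(r')$ and $I(r'')$ to any polynomial number of bits. By Lemma 10, a linear program in three variables then finds a rational $d\in[-1,1]^3$ with
$$G:=d\cdot I(r)\ge\sigma/2,\qquad|d\cdot I(r')|\le\delta^2,\qquad\Theta:=-\tfrac16\,d\cdot I(r'')\ge\sigma/12.$$
Put $\theta=\Theta\delta^3$, and note that $\Theta=O(1)$.

Let $q$ be the attack probability of a working target at $t=0$. No target has a higher value there, so $q\ge1/(n+3)$. Compute a positive rational $\gamma$ within $\delta^4$ of $\theta/q$. Use the following payoffs:

- working target $i$: $\ v_i(y)=-\delta(y-e_i)$ and $u_i(y)=\gamma b_iy$;
- reference target $j$: $\ v(y)=-j\tau-\delta^4y$ and $u(y)=d_j+\delta^4y$.

Since $\phi'$ is integrable, shifting $v$ by a vector $h$ changes the law of the attacked target by $O(\|h\|_1)$ in total variation. So the coverage of the reference targets affects $U$ by $O(\delta^4)$. For the same reason, each working target is attacked with probability $q+O(n\delta)$. The working targets therefore contribute $\theta\sum_ib_ix_i+O(n^3\delta^4)$ to $U$.

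Let $s=\sum_i(e_i-x_i)\ge0$. With $t_i=\delta(x_i-e_i)$ we have $p_1=-\delta s$ and $p_2\le n\delta^2$. By (6),
$$U(x)=d\cdot Q(0)-\big(G\delta+O(n\delta^2)\big)s+\theta\sum_if_i(x_i)+O(n^4\delta^4).$$
By the choice of $\delta$, the factor multiplying $s$ is at least $\theta$, and the last term is at most $\theta\omega$ in absolute value.

Put $U^*=d\cdot Q(0)+\theta\sum_i\max f_i$. Then $U(x)\le U^*-\theta E(x)+\theta\omega$ on $X$, and $U(x)\ge U^*-\theta\omega$ wherever $E(x)=0$. The claim follows with $\varepsilon=\omega\sigma\delta^3/12\le\theta\omega$. □

### 6.1 Hardness with No Assignment Constraint

**Theorem 4.** *Let $\Phi$ be smooth and not Gumbel. Finding an ε-optimal strategy for P1, with ε given in binary, is NP-hard. This holds with one resource, $\lambda=1$, and attacker payoffs in $[-1,1]$.*

PROOF. We reduce from PARTITION [6]. Given positive integers with sum $2S$, append $2S$ and $5S$, and call the resulting list $w_1,\dots,w_n$. A sublist with sum $6S$ must contain the appended $5S$ and omit the appended $2S$. So such a sublist exists exactly when the original instance has a partition.

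Apply Lemma 11 with
$$e_i=\frac{w_i}{9S},\qquad b_i=\frac34e_i^2,\qquad\omega=(20nS)^{-3},\qquad\nu=2^{-O(n)}.$$
The resulting ε has polynomially many bits. We have $\sum_ie_i=1=M$, and
$$f_i(y)=e_i^3-y\Big(y-\frac{w_i}{6S}\Big)^2.$$
If there is a sublist with sum $6S$, put $x_i=w_i/(6S)$ on it and $x_i=0$ elsewhere. This gives $E(x)=0$.

In that case every ε-optimal $x$ has $E(x)\le3\omega$. So $\sum_ix_i$ is within $3\omega$ of 1, and each $x_i$ is within $(3\omega)^{1/3}$ of $0$ or of $w_i/(6S)$. Round each $x_i$ to the nearer of these two values. The new sum is a multiple of $1/(6S)$, and its distance from 1 is at most $3\omega+n(3\omega)^{1/3}<1/(6S)$. It therefore equals 1, and we have found a partition. □

For Gumbel noise, GOSAQ [20] solves P1 with $\lambda=1$ and bounded payoffs in time polynomial in the input size and $\log(1/\varepsilon)$. Together with Theorem 4, this gives the second dichotomy.

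### 6.2 Hardness with Assignment Constraints

**Theorem 5.** *For Gaussian noise there is a constant $C$ such that finding an $n^{-C}$-optimal strategy for P2 is NP-hard, even with singleton schedules. Hence P2 has a PTAS, but no FPTAS unless P = NP.*

PROOF. Use the working targets and resources of Lemma 5, with three reference targets that cannot be covered. In Lemma 11, take $(e_i,b_i)=(1,1)$ for triples and $(0,\frac43)$ for elements. The two cubics are
$$1-y(1-y)(2-y)\qquad\text{and}\qquad\tfrac{16}{27}-\big(y-\tfrac23\big)^2\big(y+\tfrac43\big).$$
Since $\sum_ie_i=3m$, we have $E\ge\Delta$ on $X$, and $E=0$ wherever $\Delta=0$.

Let $\omega$ be a small constant times $1/m$. By Lemma 9 we can take $\nu=n^{-O(1)}$, so $\varepsilon\ge n^{-O(1)}$. If there is a perfect matching, every ε-optimal strategy has $\Delta\le3\omega$. Lemma 5 then finds more than $m-1$ disjoint triples, which is a perfect matching. The PTAS is given by Theorem 2. □

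## 7. CONCLUSION

The choice of noise distribution in a QR model determines what the defender can compute. Assuming P ≠ NP, this paper shows: (i) among smooth distributions, only the logit model permits high-precision optimization in polynomial time; (ii) among distributions that have a type, approximation to any fixed accuracy is always possible without assignment constraints; (iii) with downward-closed assignment constraints it remains possible exactly for the Gumbel type; and (iv) against a probit attacker, that scheme cannot be made fully polynomial.

The results are worst-case statements, and we report no experiments. The exponent in the running time of TRAQ grows quickly as ε decreases, so a practical algorithm for probit attackers remains to be found. Our hard instances are general-sum. The zero-sum case is left open, as is approximability for noise without a type.
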